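\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Streaming Tensor Train Approximation with Tensor Train Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The streaming tensor train approximation (STTA) compresses a tensor of order $d$ from two-sided linear sketches. Its error bound assumes unstructured Gaussian sketches, while inputs in low-rank formats are sketched with Gaussian tensor trains. We prove an error bound for this second case. If the right sketch has rank $r\gtrsim dk/\varepsilon^2$ and the left sketch has rank $\ell\gtrsim d^{5/4}r/\varepsilon^2$, then the root-mean-square error of STTA is at most $2+\varepsilon$ times the error of the best tensor train of rank $k$, for every input and every order. Three lower bounds show that the constant $2$, the scaling $r\sim dk$ and the exponent $5/4$ are all optimal. In particular, for sketches of fixed rank the worst-case error grows exponentially with $d$.
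\end{abstract}

\section{Introduction}

This work determines the accuracy of the streaming tensor train approximation (STTA) of Kressner, Vandereycken and Voorhaar~\cite{KVV} when its random sketches are themselves tensor trains. The tensor train (TT) format~\cite{Ose} stores a tensor $\mc T\in\R^{n_1\times\cdots\times n_d}$ as a chain of $d$ small cores. STTA finds such cores in one pass over $\mc T$. Extending the generalized Nystr\"om method for matrices~\cite{CW,TYUC,Nak}, it multiplies every unfolding of $\mc T$ by a right \emph{dimension reduction matrix} (DRM) with $r$ columns and a left DRM with $\ell>r$ columns, and assembles a TT $\tilde{\mc T}$ of rank $r$ from the products.

Let $\mc T_k$ be a best approximation of TT rank at most $k$. For independent Gaussian DRMs and uniform ranks, the main theorem of~\cite{KVV}, Theorem~3.2 there, gives
\[
 \E\|\tilde{\mc T}-\mc T\|_F\le \sqrt{(1+\rho)\Big(1+\frac{k}{r-k-1}\Big)}\ \sum_{\mu=0}^{d-2}(1+\sqrt\rho)^{\mu}\ \|\mc T_k-\mc T\|_F,\qquad \rho=\frac{r}{\ell-r-1}.
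\]
These DRMs have exponentially many rows. For inputs in TT, CP or Tucker format, \cite{KVV} therefore uses \emph{TT DRMs}: all left DRMs are partial contractions of one Gaussian TT, and all right DRMs of another. The projectors that make up $\tilde{\mc T}$ are then strongly dependent, and an analogue of the theorem is left open. The experiments in~\cite[\S5.7]{KVV} suggest a constant of order $\sqrt{d-1}$.

We prove such an analogue for the unmodified algorithm. With TT DRMs and $0<\varepsilon\le1$,
\begin{equation}\label{eq:intro}
 r\ge C\varepsilon^{-2}dk,\quad \ell\ge C\varepsilon^{-2}d^{5/4}r
 \qquad\Longrightarrow\qquad
 \big(\E\|\tilde{\mc T}-\mc T\|_F^2\big)^{1/2}\le(2+\varepsilon)\,\|\mc T_k-\mc T\|_F ,
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:main}). Each of the three main features of~\eqref{eq:intro} is sharp:
\begin{itemize}
\item If $r\le dk/4$, the worst-case error ratio is at least $e^{dk/(2r)}/80$, however large $\ell$ is (Theorem~\ref{thm:right}).
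\item No rank conditions polynomial in $d$ and $k$ give a constant below $2$ (Theorem~\ref{thm:two}).
\item The exponent $5/4$ cannot be lowered: the error ratio becomes arbitrarily large when $\ell/r$ is a small multiple of $(d/\log r)^{5/4}$ (Theorem~\ref{thm:left}).
\end{itemize}

A single TT DRM is by now well understood. Embedding properties of chained sketches go back to~\cite{Ahle,MS}. Cazeaux, Dupuy and Figueroa Justiniano~\cite{CDF} show that a Gaussian TT of rank $O(dk)$ embeds a $k$-dimensional subspace. They also prove quasi-optimality, with a factor of at least $\sqrt{d-1}$, for the one-sided Randomize-then-Orthogonalize method of~\cite{Daas}. That method uses orthogonal projections and is not streamable. Related sketches and their use in matrix algorithms are studied in~\cite{BKO,CEMT}. Embedding results control one oblique projector at a time, whereas STTA multiplies $d-1$ dependent ones. Bucci and Verzella~\cite{BV} extend the analysis of~\cite{KVV} to trees, with a deterministic bound for general DRMs and a probabilistic bound for Gaussian ones.

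The closest guarantee with an order-independent constant is due to Mahankali, Woodruff and Zhang~\cite{MWZ}. They obtain the factor $1+\varepsilon$ with output rank $O(dk\varepsilon^{-1}\log d)$ by a different algorithm. It combines nested CountSketch matrices on the left, of size about $d^6k^2$, with independent sketches on the right, and it has a different reconstruction step. Like them, we compare all modes with one optimal train rather than with $d-1$ separate truncated SVDs.

\subsection{Notation and preliminaries}

We follow the notation of~\cite{KVV}, with uniform ranks $r^R_\mu=r$ and $r^L_\mu=\ell\ge r$, and $d\ge2$, $k\ge1$. The unfolding $\mc T^{\le\mu}$ has size $(n_1\cdots n_\mu)\times(n_{\mu+1}\cdots n_d)$, and $\mc T$ has TT rank at most $k$ if all its unfoldings have rank at most $k$. From now on $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants that may change from line to line.

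A matrix $M$ with $n_1\cdots n_\mu$ columns acts on tensors of higher order as $M\otimes I$, and we omit the identity factor. Likewise, a tensor \emph{lies in} a subspace $V\subset\R^{n_1\cdots n_\mu}$ if the columns of its $\mu$th unfolding do.

The TT DRMs of~\cite[Definition~3.3]{KVV} are given by $Y_0=X_d=1$ and
\[
 Y_\mu=(Y_{\mu-1}\otimes I_{n_\mu})B_\mu,\qquad X_\mu=(I_{n_{\mu+1}}\otimes X_{\mu+1})A_\mu,\qquad 1\le\mu\le d-1 .
\]
Here $B_\mu$ has $\ell$ columns and $\mathrm N(0,1/\ell)$ entries, $A_\mu$ has $r$ columns and $\mathrm N(0,1/r)$ entries, and all entries are independent. We write $A_\mu[i]$ and $B_\mu[i]$ for the slices belonging to the mode index $i$. Thus row $(i_{\mu+1},\dots,i_d)$ of $X_\mu$ is $A_{d-1}[i_d]\cdots A_\mu[i_{\mu+1}]$. We also set
\[
 S_\mu=Y_\mu Y_\mu^\top,\qquad \Delta_\mu=S_\mu-S_{\mu-1},\qquad |x|_\mu=\|Y_\mu^\top x\| .
\]
Then $S_0=I$, the $\Delta_\mu$ are martingale differences, and $\E|x|_\mu^2=\|x\|^2$ for fixed $x$.

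Arguing core by core and slice by slice, one sees that $Y_\mu^\top$ is almost surely injective on a fixed subspace of dimension at most $\ell$. The same holds for $X_\mu^\top$ with $r$ in place of $\ell$. Finally, for a standard Gaussian $k\times r$ matrix $G$ and a unit vector $z$, we recall from~\cite[\S3.2]{Mui} that
\begin{equation}\label{eq:wishart}
 \|G^\dagger z\|^2\sim 1/\chi^2_{r-k+1},\qquad \E(GG^\top)^{-1}=I/(r-k-1)\qquad(r\ge k+2).
\end{equation}

\section{Randomized sketches in TT format}

We first collect the estimates on the DRMs that the analysis needs. For an integer $p\ge1$ we have $\E(\chi_\ell^2/\ell)^p=\prod_{i<p}(1+2i/\ell)\le e^{p(p-1)/\ell}$. Applying Minkowski's inequality to the columns of an unfolding, one core at a time, gives
\begin{equation}\label{eq:moment}
 \big\||x|_\mu^2\big\|_{L^p}\le e^{\mu(p-1)/\ell}\|x\|^2
\end{equation}
for fixed $x$. The same holds for the right DRMs with $r$ in place of $\ell$.

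\begin{lemma}\label{lem:mart}
Let $p\ge2$ be even and $tp\le\ell$. For fixed tensors $x_\mu,y_\mu$,
\[
 \Big\|\sum_{\mu\le t}\langle x_\mu,\Delta_\mu y_\mu\rangle\Big\|_{L^p}\le 8\sqrt{p/\ell}\,\Big(\sum_{\mu\le t}\|x_\mu\|^2\|y_\mu\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The $\mu$th term equals $\tr(B_\mu^\top K_\mu B_\mu)-\tr K_\mu$, where $K_\mu$ is symmetric, depends only on the earlier cores, and satisfies $\|K_\mu\|\le|x_\mu|_{\mu-1}|y_\mu|_{\mu-1}$. Realize $B_1,B_2,\dots$ successively as the endpoints of Brownian motions $B_\mu(\tau)$, $0\le\tau\le1$. By It\^o's formula, the sum is the final value of a continuous martingale $M$ with quadratic variation
\[
 [M]=\frac4\ell\sum_{\mu\le t}\int_0^1\|K_\mu B_\mu(\tau)\|^2\,d\tau .
\]
By~\eqref{eq:moment} and H\"older's inequality, the integrand has $L^{p/2}$ norm at most $\tau e^{2tp/\ell}\|x_\mu\|^2\|y_\mu\|^2$. The claim follows from the inequality $\|M\|_{L^p}\le2\sqrt p\,\|[M]^{1/2}\|_{L^p}$ for continuous martingales~\cite{CK}, since $2\sqrt2\,e<8$.
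\end{proof}

The second bound in the next lemma is the known embedding property~\cite{CDF}. We need the two others as well.

\begin{lemma}\label{lem:embed}
Let $2rt\le\ell$. For $\mu\le t$, let $\Pi_\mu$ be a fixed orthogonal projector of rank at most $2r$ on $\R^{n_1\cdots n_\mu}$, and put
\begin{equation}\label{eq:H}
 H_0=0,\qquad H_\mu=\Pi_\mu(H_{\mu-1}+\Delta_\mu)\Pi_\mu=\sum_{i\le\mu}M_{i\mu}^\top\Delta_iM_{i\mu},\qquad M_{i\mu}=\Pi_i\cdots\Pi_\mu .
\end{equation}
Let $\Pi'$ be a fixed orthogonal projector of rank at most $2r$ on $\R^{n_1\cdots n_\nu}$, where $\nu\ge\mu$. Then each of
\[
 \|H_\mu\|_2,\qquad\|\Pi'(S_\mu-I)\Pi'\|_2,\qquad\|\Pi_\mu(S_\mu-I)\Pi'\|_2
\]
has $L^{2r}$ norm at most $C\sqrt{tr/\ell}$. Hence it exceeds $\lambda C\sqrt{tr/\ell}$ with probability at most $\lambda^{-2r}$.
\end{lemma}
\begin{proof}
Let $p=2r$. For a random linear map $L$ on a fixed space of dimension at most $p$, a $1/2$-net with at most $5^p$ points gives
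\begin{equation}\label{eq:net}
 \big\|\|L\|_2\big\|_{L^p}\le10\sup_{\|z\|=1}\|Lz\|_{L^p}.
\end{equation}
The first two bounds follow from Lemma~\ref{lem:mart} by using~\eqref{eq:net} in each argument of the bilinear form. For the third, Lemma~\ref{lem:mart} and~\eqref{eq:net} on the range of $\Pi_\mu$ give $\|\Pi_\mu(S_\mu-I)z\|_{L^p}\le C\sqrt{tr/\ell}\,\|z\|$ for fixed $z\in\R^{n_1\cdots n_\mu}$. Minkowski's inequality in $L^{p/2}$, applied to the columns of $z^{\le\mu}$, extends this to $z\in\R^{n_1\cdots n_\nu}$. Now use~\eqref{eq:net} on the range of $\Pi'$.
\end{proof}

On the right we use an approximate inverse of a Gaussian core. Its first summand is the pseudoinverse from the analysis of the randomized SVD~\cite{HMT}. The second summand removes the bias.

\begin{lemma}\label{lem:inverse}
Let $A$ have $r\ge k+4$ columns and independent $\mathrm N(0,1/r)$ entries, and let $F$ be a fixed matrix of rank at most $k$. There is a matrix $J$, depending on $A$ and $F$, such that $FAJ=F$, $\E AJ=I$, and, for all fixed $M$ and $Z$,
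\[
 \E\|M(AJ-I)Z\|^2\le\frac{2\|M\|^2\|Z\|^2}{r-k},\qquad \big\|\|JZ\|^2\big\|_{L^2}\le\frac{r}{r-k-3}\|Z\|^2 .
\]
\end{lemma}
\begin{proof}
The bounds increase with $k$, so we may assume that $F$ has rank $k$. Let $[Q\ Q_\perp]$ be orthogonal with $\range Q=\range F^\top$. Put $G_1=\sqrt r\,Q^\top A$, $G_2=\sqrt r\,Q_\perp^\top A$, $\Pi=I-G_1^\dagger G_1$, $s=r-k$, and
\[
 J=\sqrt r\,\big(G_1^\dagger Q^\top+s^{-1}\Pi G_2^\top Q_\perp^\top\big).
\]
Then
\[
 AJ-I=Q_\perp G_2G_1^\dagger Q^\top+Q_\perp(s^{-1}G_2\Pi G_2^\top-I)Q_\perp^\top .
\]
This gives $FAJ=F$. Given $G_1$, the matrix $G_2\Pi G_2^\top$ is Wishart with $s$ degrees of freedom, so $\E AJ=I$.

It suffices to prove the bounds for a row $M=x^\top$ and a column $Z=z$. Write $z_1=Q^\top z$ and $z_2=Q_\perp^\top z$. The two summands of $x^\top(AJ-I)z$ are uncorrelated, since one is odd and one is even in $G_2$. Their second moments are at most $\|x\|^2\|z_1\|^2/(s-1)$ and $2\|x\|^2\|z_2\|^2/s$. This proves the first bound. By~\eqref{eq:wishart}, $\|Jz\|^2/r$ is a sum of two terms distributed as $\|z_1\|^2/\chi^2_{s+1}$ and $\|z_2\|^2\chi^2_s/s^2$. Both $1/\chi^2_{s+1}$ and $\chi_s^2/s^2$ have $L^2$ norm at most $1/(s-3)$, which proves the second.
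\end{proof}

\section{Streaming TT approximation with TT DRMs}

STTA computes the sketches $\Psi_\mu=(Y_{\mu-1}^\top\otimes I)\mc T^{\le\mu}X_\mu$ and $\Omega_\mu=Y_\mu^\top\mc T^{\le\mu}X_\mu$, and returns
\[
 \tilde{\mc T}[i_1,\dots,i_d]=\Psi_1[i_1]\,\Omega_1^\dagger\,\Psi_2[i_2]\cdots\Omega_{d-1}^\dagger\,\Psi_d[i_d].
\]
As shown in~\cite[\S3.1]{KVV}, for any DRMs this can be written as
\begin{equation}\label{eq:proj}
 \tilde{\mc T}=P_1P_2\cdots P_{d-1}\mc T,\qquad P_\mu=\mc T^{\le\mu}X_\mu\Omega_\mu^\dagger Y_\mu^\top .
\end{equation}
Let $Q$ be an orthonormal basis of $V_\mu=\range(\mc T^{\le\mu}X_\mu)$. Almost surely $Y_\mu^\top Q$ has full column rank, and then $P_\mu=Q(Y_\mu^\top Q)^\dagger Y_\mu^\top$, whatever the dimension of $V_\mu$. In other words, $P_\mu$ is the projector onto $V_\mu$ that is orthogonal for the seminorm $|\cdot|_\mu$. The subspaces depend only on the right DRM and the seminorms only on the left DRM.

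\subsection{Error analysis}

We treat the two DRMs separately. The right DRM provides tensors $y_\mu$ in $V_\mu$ that are linked by small martingale increments. The left DRM must not amplify these increments.

\paragraph{The right DRM.} Assume $\mc T\ne0$. Let $W_\mu$ be an orthonormal basis of the row space of $\mc T_k^{\le\mu}$, and let $W_d=1$. These bases have at most $k$ columns and are nested: $W_\mu=(I\otimes W_{\mu+1})D_\mu$ with $D_\mu^\top D_\mu=I$. Let $\mc W_\mu$ be the orthogonal projector on tensors given by $x^{\le\mu}\mapsto x^{\le\mu}W_\mu W_\mu^\top$. Then $\mc W_1\preceq\cdots\preceq\mc W_d=I$, and every $\mc W_\mu$ fixes $\mc T_k$. Let $\mc F_\mu$ be the $\sigma$-algebra generated by $A_\mu,\dots,A_{d-1}$.

\begin{proposition}\label{prop:right}
Let $r\ge k+4$ and $\alpha=d(k+4)/(r-k-3)$, and set $y_d=\mc T$. For $\mu<d$ there are $\mc F_\mu$-measurable tensors $y_\mu=\mc W_\mu y_\mu$ lying in $V_\mu$ such that $\xi_\mu=y_\mu-\mc W_\mu y_{\mu+1}$ satisfies
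\[
 \E[\xi_\mu\mid\mc F_{\mu+1}]=0,\qquad\sum_{\mu<d}\E\|\xi_\mu\|^2\le2\alpha e^\alpha\|\mc T-\mc T_k\|^2 .
\]
\end{proposition}
\begin{proof}
Starting from $Z_d=1$, we construct $\mc F_\mu$-measurable matrices $Z_\mu$ with $W_\mu^\top X_\mu Z_\mu=I$. Condition on $\mc F_{\mu+1}$ and put
\[
 X'=I\otimes X_{\mu+1},\qquad Z'=(I\otimes Z_{\mu+1})D_\mu,\qquad F=W_\mu^\top X' .
\]
Then $FZ'=I$. Let $J$ be given by Lemma~\ref{lem:inverse} for $A_\mu$ and $F$, and set $Z_\mu=JZ'$. We obtain $W_\mu^\top X_\mu Z_\mu=FA_\mu JZ'=I$, as required.

Define $y_\mu^{\le\mu}=\mc T^{\le\mu}X_\mu Z_\mu W_\mu^\top$. Since $y_{\mu+1}^{\le\mu}W_\mu=\mc T^{\le\mu}X'Z'$ and $F(A_\mu J-I)=0$, we have
\[
 \xi_\mu^{\le\mu}=\mc T^{\le\mu}X'(A_\mu J-I)Z'W_\mu^\top=(\mc T-\mc T_k)^{\le\mu}X'(A_\mu J-I)Z'W_\mu^\top .
\]
This has conditional mean zero. By Lemma~\ref{lem:inverse} and the Cauchy--Schwarz inequality,
\[
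 \E\|\xi_\mu\|^2\le\frac2{r-k}\,\big\|\|(\mc T-\mc T_k)^{\le\mu}X'\|^2\big\|_{L^2}\,\big\|\|Z'\|^2\big\|_{L^2}.
\]
The first $L^2$ norm is at most $e^{d/r}\|\mc T-\mc T_k\|^2$ by~\eqref{eq:moment}. The last bound of Lemma~\ref{lem:inverse} also holds for $I\otimes J$, by reshaping. Downward induction on $\nu$ therefore gives
\[
 \big\|\|(I\otimes Z_\nu)M\|^2\big\|_{L^2}\le\Big(\frac r{r-k-3}\Big)^{d-\nu}\|M\|^2\quad\text{for every fixed }M .
\]
So the second $L^2$ norm is at most $ke^{d(k+3)/(r-k-3)}$. Summing over $\mu$ finishes the proof.
\end{proof}

\paragraph{The left DRM.} Each $P_\mu$ is a contraction for its own seminorm. Passing from $|\cdot|_\mu$ to $|\cdot|_{\mu-1}$ may cost a factor of about $1+\sqrt{r/\ell}$, and paying this $d$ times would require $\ell\gtrsim d^2r$. We show that these changes mostly cancel. The matrices $H_\mu$ serve as a corrector, as in the perturbed Lyapunov function method~\cite{Kus}.

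\begin{proposition}\label{prop:left}
Let $0<\epsilon\le c$, $r\ge\epsilon^{-2}d$ and $\ell\ge\epsilon^{-2}d^{5/4}r$. Let $\mc F_1\supset\cdots\supset\mc F_d$ be any $\sigma$-algebras independent of the left DRM. For $\mu<d$, let $V_\mu\subset\R^{n_1\cdots n_\mu}$ be a subspace of dimension at most $r$ and $f_\mu$ a square-integrable tensor, both $\mc F_\mu$-measurable, with $\E[f_\mu\mid\mc F_{\mu+1}]=0$. Then the $|\cdot|_\mu$-orthogonal projectors $P_\mu$ onto $V_\mu$ satisfy
\[
 \E\Big\|\sum_{\mu<d}P_1\cdots P_\mu f_\mu\Big\|^2\le(1+C\epsilon)\sum_{\mu<d}\E\|f_\mu\|^2 .
\]
If only one $f_\mu$ is nonzero, the condition on its mean can be dropped.
\end{proposition}
\begin{proof}
The last sentence follows by multiplying $f_\mu$ by an independent random sign. Put $F=\sum_\mu\E\|f_\mu\|^2$ and
\[
 x_d=0,\qquad x_\mu=P_\mu(x_{\mu+1}+f_\mu),\qquad\theta_\mu=|x_{\mu+1}+f_\mu-x_\mu|_\mu .
\]
We must bound $\E\|x_1\|^2$. By Pythagoras,
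\begin{equation}\label{eq:pyth}
 |x_\mu|_\mu^2+\theta_\mu^2=|x_{\mu+1}+f_\mu|_\mu^2 .
\end{equation}

\emph{Step 1: a crude bound.} Let $\kappa_\mu=\max\{1,\|(B_\mu^\top Q)^\dagger\|_2\}$, where $Q$ is an orthonormal basis of $Y_{\mu-1}^\top V_\mu$. Then $|x_\mu|_{\mu-1}\le\kappa_\mu|x_\mu|_\mu$. By~\cite[Proposition~10.4]{HMT}, an $\ell\times r$ matrix $G$ with independent $\mathrm N(0,1/\ell)$ entries satisfies
\[
 \PP\Big(\|G^\dagger\|_2\ge\frac{e\ell\,\tau}{\ell-r+1}\Big)\le\tau^{-(\ell-r+1)},\qquad\tau\ge1 .
\]
Hence the eighth moment of $\kappa_\mu$, given $\mc F_1$ and the earlier cores, is at most $C$. By~\eqref{eq:pyth}, both $|x_\mu|_\mu$ and $|x_\mu|_{\mu-1}$ are at most $\prod_\nu\kappa_\nu\cdot\sum_\nu|f_\nu|_\nu$. Given $\mc F_1$, this has $L^4$ norm at most $C^d\sum_\nu\|f_\nu\|$, by~\eqref{eq:moment} and H\"older's inequality. In particular, all terms in~\eqref{eq:pyth} are integrable. Moreover, every event $\mc B$ with $\PP(\mc B\mid\mc F_1)\le p_0$ satisfies
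\begin{equation}\label{eq:crude}
 \E\,\mathbf 1_{\mc B}\sum_\mu|\langle x_\mu,\Delta_\mu x_\mu\rangle|\le C^d\sqrt{p_0}\,F .
\end{equation}

\emph{Step 2: an energy identity.} The tensor $x_{\mu+1}$ is determined by $\mc F_{\mu+1}$ and the left DRM. So the right-hand side of~\eqref{eq:pyth} has mean $\E|x_{\mu+1}|_\mu^2+\E\|f_\mu\|^2$. Using $|x_\mu|_\mu^2=|x_\mu|_{\mu-1}^2+\langle x_\mu,\Delta_\mu x_\mu\rangle$ and summing, we get
\begin{equation}\label{eq:energy}
 \E|x_\nu|_{\nu-1}^2+\sum_{\mu\ge\nu}\E\theta_\mu^2=\sum_{\mu\ge\nu}\E\|f_\mu\|^2-\E\sum_{\mu\ge\nu}\langle x_\mu,\Delta_\mu x_\mu\rangle .
\end{equation}
Let $R=F+\max_\nu\E|x_\nu|_{\nu-1}^2+\sum_\mu\E\theta_\mu^2$, and note that $\E|x_\mu|_\mu^2\le R$. We will show that
\begin{equation}\label{eq:claim}
 \Big|\E\sum_{\mu\ge\nu}\langle x_\mu,\Delta_\mu x_\mu\rangle\Big|\le C\epsilon R\qquad\text{for every }\nu .
\end{equation}
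Then~\eqref{eq:energy} gives $R\le3F+2C\epsilon R$, so $R\le4F$, and the case $\nu=1$ of~\eqref{eq:energy} proves the proposition.

\emph{Step 3: windows.} Let $t=\lceil d^{3/4}\rceil$ and $h=\sqrt{tr/\ell}\le2\epsilon d^{-1/4}$. Split $\{\nu,\dots,d-1\}$ into at most $2d^{1/4}$ windows $a<\mu\le b$ of length at most $t$. Within a window, replace all tensors and subspaces by their images under $Y_a^\top$, and write $|\cdot|$ for the Euclidean norm of the images. The cores $B_{a+1},\dots,B_b$ form a left TT DRM for the images, to which $S_\mu$ and $\Delta_\mu$ now refer. This changes neither the recursion for $x_\mu$ nor the numbers $|x_\mu|_\mu$, $\theta_\mu$ and $\langle x_\mu,\Delta_\mu x_\mu\rangle$. Also $\E|f_\mu|^2$ equals the original $\E\|f_\mu\|^2$.

Let $\Pi_\mu$ be the orthogonal projector onto $V_\mu$. For $\mu<b$, let $\Pi'_\mu$ be the orthogonal projector onto $(I-\Pi_\mu)V_{\mu+1}$. Define $H_\mu$ by~\eqref{eq:H}, starting from $H_a=0$. The projectors are fixed once we condition on $\mc F_1$ and $B_1,\dots,B_a$, so Lemmas~\ref{lem:mart} and~\ref{lem:embed} apply conditionally. Let $\mc G$ be the event that, in all windows, the matrices
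\[
 H_\mu,\qquad\Pi_\mu(S_\mu-I)\Pi_\mu,\qquad\Pi'_\mu(S_\mu-I)\Pi'_\mu,\qquad\Pi_\mu(S_\mu-I)\Pi'_\mu
\]
have spectral norm at most $C_1h$. Then $\PP(\mc G^c\mid\mc F_1)\le4d(C/C_1)^{2r}$. Since $r\ge d$, we can fix the absolute constant $C_1$ so that~\eqref{eq:crude} for $\mc G^c$ is at most $e^{-r}F\le\epsilon F$. We take $c$ so small that $C_1h\le1/10$. On $\mc G$ we then have $|x_\mu|^2\le2|x_\mu|_\mu^2$.

\emph{Step 4: oblique versus orthogonal projection.} For $a<\mu<b$ put
\[
 g_\mu=(P_\mu-\Pi_\mu)(x_{\mu+1}+f_\mu)=P_\mu z+P_\mu z',\qquad z=(I-\Pi_\mu)x_{\mu+1},\quad z'=(I-\Pi_\mu)f_\mu .
\]
If $\Pi_\mu y=0$, then $P_\mu y=(\Pi_\mu S_\mu\Pi_\mu)^\dagger(S_\mu-I)y$, so $|P_\mu y|\le2|\Pi_\mu(S_\mu-I)y|$ on $\mc G$. The tensor $z'$ is conditionally fixed, and Lemma~\ref{lem:embed} gives $\E\mathbf 1_{\mc G}|P_\mu z'|^2\le Ch^2\E|f_\mu|^2$.

Since $\Pi'_\mu z=z$, on $\mc G$ we have $|P_\mu z|\le2C_1h|z|\le|z|/5$. Together with $(I-P_\mu)z=(I-P_\mu)x_{\mu+1}$, this yields
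\[
 0.9|z|\le|z|_\mu\le|(I-P_\mu)x_{\mu+1}|_\mu+|P_\mu z|_\mu\le\theta_\mu+|f_\mu|_\mu+0.3|z| .
\]
Hence $|z|\le2(\theta_\mu+|f_\mu|_\mu)$, and
\begin{equation}\label{eq:g}
 \E\,\mathbf 1_{\mc G}|g_\mu|^2\le Ch^2\big(\E\theta_\mu^2+\E|f_\mu|^2\big).
\end{equation}

\emph{Step 5: summation by parts.} In each window define
\[
 w_b=0,\quad w_\mu=\Pi_\mu(w_{\mu+1}+f_\mu),\qquad q_a=0,\quad q_\mu=\Pi_\mu(q_{\mu-1}+\Delta_\mu w_\mu),\qquad\delta_\mu=x_\mu-w_\mu .
\]
Then $\delta_\mu$ lies in $V_\mu$, and $\delta_\mu=\Pi_\mu\delta_{\mu+1}+g_\mu$ for $\mu<b$. The condition on the mean of $f_\mu$ gives $\E|w_\mu|^2\le\E|w_{\mu+1}|^2+\E|f_\mu|^2$. So $\E|w_\mu|^2\le F$ and $\E\mathbf 1_{\mc G}|\delta_\mu|^2\le CR$.

The $w_\mu$ are conditionally fixed and the $\Delta_\mu$ are martingale differences. Lemma~\ref{lem:mart} with $p=2$, applied to each basis vector of $V_i$ and each column of $w_i^{\le i}$, gives
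\[
 \E|q_\mu|^2\le\sum_{a<i\le\mu}\E|\Pi_i\Delta_iw_i|^2\le C\frac{tr}\ell F=Ch^2F .
\]
The same lemma gives $\E|\sum_{a<\mu\le b}\langle w_\mu,\Delta_\mu w_\mu\rangle|\le Ct\ell^{-1/2}F\le ChF$, because $t\le r$.

Let $\Phi_\mu(y)=\langle y,H_\mu y\rangle+2\langle q_\mu,y\rangle$. By construction $\Phi_a=0$, $\Phi_\mu(y)=\Phi_\mu(\Pi_\mu y)$, and
\[
 \Phi_\mu(\delta_\mu)-\Phi_{\mu-1}(\delta_\mu)=\langle x_\mu,\Delta_\mu x_\mu\rangle-\langle w_\mu,\Delta_\mu w_\mu\rangle .
\]
Summing over the window, we obtain
\begin{equation}\label{eq:parts}
 \sum_{a<\mu\le b}\langle x_\mu,\Delta_\mu x_\mu\rangle=\sum_{a<\mu\le b}\langle w_\mu,\Delta_\mu w_\mu\rangle+\Phi_b(\delta_b)+\sum_{a<\mu<b}\big[\Phi_\mu(\delta_\mu)-\Phi_\mu(\Pi_\mu\delta_{\mu+1})\big].
\end{equation}
Restricted to $\mc G$, the first two terms on the right have expected absolute value at most $ChR$. On $\mc G$, the $\mu$th bracket is at most
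\[
 |g_\mu|\,\big(C_1h|\delta_\mu|+C_1h|\delta_{\mu+1}|+2|q_\mu|\big)
\]
in absolute value. By~\eqref{eq:g}, this has mean at most $Ch^2\sqrt R\,(\E\theta_\mu^2+\E|f_\mu|^2)^{1/2}$ on $\mc G$. Summing over all windows and using the Cauchy--Schwarz inequality in $\mu$, we find that $\mc G$ contributes at most
\[
 C\big(d^{1/4}h+\sqrt d\,h^2\big)R\le C\epsilon R
\]
to~\eqref{eq:claim}. The complement was bounded in Step~3.
\end{proof}

We can now prove the main result. It needs no assumption on the mode sizes or on the ranks of $\mc T$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, and run STTA with independent right and left TT DRMs of ranks
\[
 r\ge C\varepsilon^{-2}dk,\qquad\ell\ge C\varepsilon^{-2}d^{5/4}r .
\]
Then every tensor $\mc T$ of order $d$ satisfies
\[
 \E\|\tilde{\mc T}-\mc T\|\le\big(\E\|\tilde{\mc T}-\mc T\|^2\big)^{1/2}\le(2+\varepsilon)\|\mc T_k-\mc T\| .
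\]
\end{theorem}
\begin{proof}
Take $y_\mu,\xi_\mu$ from Proposition~\ref{prop:right}. Put $u_\mu=(\mc W_{\mu+1}-\mc W_\mu)y_{\mu+1}$, $\Xi=\sum_\mu\E\|\xi_\mu\|^2$ and $\tau=\|\mc T-\mc T_k\|$. We have
\[
 y_\mu-\mc T_k=\mc W_\mu(y_{\mu+1}-\mc T_k)+\xi_\mu,\qquad u_\mu=(I-\mc W_\mu)(y_{\mu+1}-\mc T_k).
\]
As $\xi_\mu$ has conditional mean zero, $\E\|y_\mu-\mc T_k\|^2+\E\|u_\mu\|^2=\E\|y_{\mu+1}-\mc T_k\|^2+\E\|\xi_\mu\|^2$. Summing gives
\begin{equation}\label{eq:budget}
 \E\|y_1-\mc T_k\|^2+\sum_{\mu<d}\E\|u_\mu\|^2=\tau^2+\Xi .
\end{equation}
Since $P_\mu y_\mu=y_\mu$ and $y_{\mu+1}-y_\mu=u_\mu-\xi_\mu$, telescoping in~\eqref{eq:proj} yields
\[
 \tilde{\mc T}-\mc T_k=\Big[(y_1-\mc T_k)+\sum_{\mu<d}P_1\cdots P_\mu u_\mu\Big]-\sum_{\mu<d}P_1\cdots P_\mu\xi_\mu .
\]
The product $P_1\cdots P_\mu$ acts on the first $\mu$ modes, so it commutes with $\mc W_\mu$ and $\mc W_{\mu+1}$. The terms in the bracket therefore belong to the mutually orthogonal ranges of $\mc W_1,\mc W_2-\mc W_1,\dots,\mc W_d-\mc W_{d-1}$.

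Let $\Gamma\ge1$ be the factor in Proposition~\ref{prop:left}. Applying that proposition to each $u_\mu$ separately and using~\eqref{eq:budget}, we see that the bracket has second moment at most $\Gamma(\tau^2+\Xi)$. Applying it to $(\xi_\mu)$ bounds the second moment of the last sum by $\Gamma\Xi$. Thus
\[
 \|\tilde{\mc T}-\mc T\|_{L^2}\le\tau+\sqrt\Gamma\,\big(\sqrt{\tau^2+\Xi}+\sqrt\Xi\big).
\]
For $C$ large enough we have $\Gamma\le1+\varepsilon/4$ and $\Xi\le(\varepsilon\tau/4)^2$, and the claim follows.
\end{proof}

Reversing the order of the modes gives the same theorem when the right DRM is the larger one. The theorem also covers the two-sided rounding method~\cite[Algorithm~3.3]{Daas}, which returns the same tensor~\cite[\S4.2]{KVV}.

\section{Sketching worst-case tensors}

Let $\Lambda=\Lambda(d,k,r,\ell)$ be the smallest constant such that STTA with TT DRMs satisfies $\|\tilde{\mc T}-\mc T\|_{L^2}\le\Lambda\|\mc T_k-\mc T\|$ for all tensors of order $d$, of any size. We bound $\Lambda$ from below in three regimes.

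\subsection{Dependence of the right rank on the tensor order}

\begin{theorem}\label{thm:right}
If $\ell\ge r\ge k+2$ and $dk\ge4r$, then $\Lambda\ge e^{dk/(2r)}/80$.
\end{theorem}
\begin{proof}
Let $m=\lceil r/k\rceil\le d-2$, and index modes $2,\dots,d$ by $\{0,\dots,n\}$ with $n\ge k$. Let $W$ have the columns $e_0^{\otimes(d-2)}\otimes e_i$, $1\le i\le k$. Let $N$ have the rows $(mn)^{-1/2}e_0^{\otimes(j-1)}\otimes e_i^{\otimes(d-j)}$, $1\le j\le m$, $1\le i\le n$. Then $NW=0$ and $\|N\|=1$. Define $\mc T^{\le1}$ by stacking $nW^\top$ on $N$, so that $\|\mc T-\mc T_k\|\le1$.

Put $F=W^\top X_1$ and $K=X_1^\top N^\top NX_1$. Since $\tilde{\mc T}$ lies in $V_1$, whenever $K$ is invertible we have
\[
 \|\mc T-\tilde{\mc T}\|^2\ge\min_Z\|\mc T^{\le1}(W-X_1Z)\|^2=\min_Z\big(n^2\|I-FZ\|^2+\tr Z^\top KZ\big)=\tr(n^{-2}I+FK^{-1}F^\top)^{-1}.
\]
Let $M_j=A_{j-1}[0]\cdots A_1[0]$, with $M_1=I$, and put $\Sigma_j=\sum_{i\le j}M_i^\top M_i$ and $R_j=M_j\Sigma_j^{-1}M_j^\top$. The rows $A_{d-1}[i]\cdots A_j[i]$, $i\ge1$, are independent and identically distributed with covariance $I/r$. Hence $K\to\Sigma_m/(mr)$ almost surely as $n\to\infty$, and Fatou's lemma gives
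\[
 \Lambda^2\ge(mr)^{-1}\,\E\tr(F\Sigma_m^{-1}F^\top)^{-1}.
\]
Write $F=F'A_m[0]M_m$, where the $k\times r$ matrix $F'$ is a product of $d-1-m$ independent Gaussian matrices. Then $\E[F\Sigma_m^{-1}F^\top\mid F']=r^{-1}(\E\tr R_m)F'F'^\top$. Jensen's inequality and repeated use of~\eqref{eq:wishart} yield
\begin{equation}\label{eq:lower1}
 \Lambda^2\ge\frac{k}{m\,\E\tr R_m}\Big(\frac r{r-k-1}\Big)^{d-1-m}\ge\frac{k\,e^{dk/r-3}}{m\,\E\tr R_m}.
\end{equation}

It remains to bound $\E\tr R_m$. We have $R_1=I$ and $R_{j+1}=\phi(A_j[0]R_jA_j[0]^\top)$ with $\phi(x)=x/(1+x)$. By orthogonal invariance, the law of the spectra is unchanged if each $A_j[0]$ is replaced by its triangular QR factor, a standard device for Gaussian products~\cite{New}. This factor has independent entries. Its $i$th diagonal entry, $0\le i<r$, has second moment $1-i/r$, and the entries above the diagonal are $\mathrm N(0,1/r)$. By concavity of $\phi$, the expected diagonal entries $v_{ij}=\E R_j[i,i]$ of the modified recursion satisfy
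\[
 v_{i,j+1}\le\phi\Big((1-x)v_{ij}+\frac1r\sum_{i'>i}v_{i'j}\Big),\qquad x=i/r .
\]
We claim that $v_{ij}\le\omega:=(100/j)e^{-xj/2}$. This holds for $j=1$. If it holds for $j$ and all $i$, the argument of $\phi$ is at most $\omega(1-x+2/j)\le\omega e^{2/j-x}$. The claim for $j+1$ then follows from
\[
 e^{x/2-2/j}+\omega e^{-x/2}\ge1+1/j .
\]
For $x\ge6/j$ the first term suffices. For $x<6/j$ the two terms are at least $1-2/j$ and $100e^{-7/2}/j\ge3/j$. Summing the claim over $i$ gives $\E\tr R_m\le(100/m)(1+2r/m)\le300k/m$. Insert this in~\eqref{eq:lower1} and use $300e^3<80^2$.
\end{proof}

Thus the growth like $\sqrt{d-1}$ observed in~\cite{KVV} for TT DRMs of fixed rank does not extend to all inputs.

\subsection{The approximation constant}

The other two bounds use tensors for which the subspaces $V_\mu$ can be prescribed. The idea is that a long product of Gaussian matrices is extremely close to a matrix of low rank. Tiny perturbations of $\mc T$ can then determine most of $V_\mu$.

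Let $s=r-1$, index every mode by $\{*,0,1,\dots,2s\}$, and identify $\R^{2s}$ with $\spn(e_1,\dots,e_{2s})$. Let $m\le d-2$. Choose matrices $U_1,\dots,U_m$ and $U$ with $s$ orthonormal columns, where $U_\mu$ has rows indexed by the first $\mu$ modes and $U$ by the first $m$ modes. For $\sigma\ge0$ set
\begin{gather*}
 \mc N=\sum_{i=1}^sU[:,i]\otimes e_0^{\otimes(d-m-1)}\otimes e_i,\qquad
 \mc U_\mu=\sum_{i=1}^sU_\mu[:,i]\otimes e_i\otimes e_*^{\otimes(d-\mu-1)},\\
 \mc T=\sigma e_*^{\otimes d}+\mc N+\sum_{\mu=1}^mr^{-8\mu}\,\mc U_\mu .
\end{gather*}
The part of $\mc T$ whose last index is not $*$ equals $\mc N$. For $\mu>m$ the unfolding $\mc T^{\le\mu}$ has rank at most $r$, so $V_\mu$ is its whole range and $P_\mu\mc N=\mc N$. Consequently, for every $k\ge1$,
\begin{equation}\label{eq:test}
 \|\mc T-\tilde{\mc T}\|\ge\|\mc N-P_1\cdots P_m\mc N\|,\qquad\|\mc T-\mc T_k\|\le(1+2r^{-8})\sqrt s,\qquad\|\mc N\|=\sqrt s .
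\end{equation}

\begin{lemma}\label{lem:steer}
Let $0<\beta\le1/2$ and $r\ge d\ge C\beta^{-1}m\log r$, and put $a_\mu=X_\mu^\top e_*^{\otimes(d-\mu)}$. With probability $1-O(1/r)$ over the right DRM, the following statements hold for all $\mu\le m$ and all $\sigma$.
\begin{enumerate}
\item[(i)] The image of $a_\mu^\perp$ under $\mc T^{\le\mu}X_\mu$ is $\range(U_\mu+E_\mu+K_\mu)$, where $E_\mu$ and $K_\mu$ do not depend on $\sigma$, and
\[
 \|E_\mu\|\le r^{-2},\qquad\range E_\mu\subset\sum_{\nu>\mu}\range\mc U_\nu^{\le\mu},\qquad\range K_\mu\subset\range\mc N^{\le\mu}.
\]
\item[(ii)] Suppose that $U=U'\otimes e_0^{\otimes(m-\mu)}$ for some $U'$, which is automatic for $\mu=m$. If $\Pi$ is an orthogonal projector of rank at most $r$ whose range contains the subspace in (i), then $\|\Pi-U_\mu U_\mu^\top\|^2\le3\beta r$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to obtain failure probability $O(r^{-2})$ for each $\mu$. Let $O_\mu$ be an orthonormal basis of $a_\mu^\perp$. Multiplication of the $\mu$th unfolding by $X_\mu O_\mu$ annihilates $e_*^{\otimes d}$ and all $\mc U_\nu$ with $\nu<\mu$. Moreover $\mc U_\mu^{\le\mu}X_\mu O_\mu=U_\mu G$, where $G$ has the rows $a_{\mu+1}^\top A_\mu[i]O_\mu$, $1\le i\le s$.

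Since $a_\mu=A_\mu[*]^\top a_{\mu+1}$, we have $G=\|a_{\mu+1}\|r^{-1/2}G_0$ with $G_0$ standard Gaussian of size $s\times s$. Now $\E\|a_{\mu+1}\|^{-2}\le(r/(r-2))^d\le C$, and $\PP(\|G_0^{-1}\|_2\ge x)\le2.35\sqrt s/x$ by~\cite[Theorem~3.3]{SST}. So $\|G^{-1}\|_2\le r^4$ with probability $1-O(r^{-2})$. Put
\[
 E_\mu=\Big(\sum_{\nu>\mu}r^{-8(\nu-\mu)}\mc U_\nu^{\le\mu}X_\mu\Big)O_\mu G^{-1},\qquad K_\mu=r^{8\mu}\mc N^{\le\mu}X_\mu O_\mu G^{-1}.
\]
The sum in parentheses has $L^2$ norm at most $2r^{-15/2}$, and Markov's inequality proves (i).

In case (ii), $\mc N^{\le\mu}X_\mu=U'M$, where $M$ is an $s\times r$ product of $d-\mu$ Gaussian matrices. Let $j=\lceil\beta r\rceil$. Each factor multiplies the squared distance of a row from the span of the first $j$ rows by an independent $\chi^2_{r-j}/r$. So the squared distance of $M$ from the matrices of rank at most $j$ has mean at most $re^{-\beta(d-m)}\le r^{-16m-14}$. With probability $1-O(r^{-2})$, therefore, $K_\mu$ is within $r^{-2}$ of a matrix $K'$ of rank at most $j$. On $\ker K'$, the contraction $(I-\Pi)U_\mu$ agrees with a matrix of Frobenius norm at most $2r^{-2}$. Hence
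\[
 \|\Pi-U_\mu U_\mu^\top\|^2\le1+2\|(I-\Pi)U_\mu\|^2\le1+2(j+4r^{-4})\le3\beta r .\qedhere
\]
\end{proof}

Projecting onto a slowly turning subspace rotates a vector with little loss, which is known in physics as the inverse Zeno effect. We use it to make STTA return almost $-\mc T$.

\begin{theorem}\label{thm:two}
For every $\delta>0$ there is $C_\delta$ such that $r\ge d\ge C_\delta\log r$ implies $\liminf_{\ell\to\infty}\Lambda\ge2-\delta$ for every $k$.
\end{theorem}
\begin{proof}
Let $u(\varphi)=(\cos\varphi,\sin\varphi)^\top$ and $Q(\varphi)=\diag(u(\varphi),\dots,u(\varphi))\in\R^{2s\times s}$. Take $\sigma=0$ and
\[
 U=Q(0)\otimes e_0^{\otimes(m-1)},\qquad U_\mu=Q\big(\pi(m+1-\mu)/m\big)\otimes e_0^{\otimes(\mu-1)} .
\]
Applying $U_mU_m^\top,\dots,U_1U_1^\top$ in turn to $\mc N$ produces $-\cos^m(\pi/m)\mc N$. All unfoldings of the intermediate tensors have spectral norm at most $1$. Let $\Pi_\mu$ be the orthogonal projector onto $V_\mu$. By Lemma~\ref{lem:steer}(ii) and telescoping, with probability $1-O(1/r)$,
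\[
 \|\mc N-\Pi_1\cdots\Pi_m\mc N\|\ge\big(1+\cos^m(\pi/m)\big)\sqrt s-m\sqrt{3\beta r}.
\]
As $\ell\to\infty$ we have $S_\mu\to I$, and hence $P_\mu\to\Pi_\mu$, in probability. The claim follows from~\eqref{eq:test} and Fatou's lemma, on choosing first $m$ large, then $\beta$ small, and then $C_\delta$ large.
\end{proof}

\subsection{The effect of oversampling}

The brackets in~\eqref{eq:parts} are what forces the exponent $5/4$ in our proof. We now show that they can indeed add up. This happens when one direction of $V_\mu$ turns slightly faster than all the others. For a small constant $\gamma$, set
\begin{gather*}
 h=(r/\ell)^{1/5},\qquad t=\lceil h^{-3}\rceil,\qquad\theta=\gamma h^2,\qquad\theta'=\theta-1/t,\\
 Q_j=\diag\big(u(j\theta),u(j\theta'),\dots,u(j\theta')\big)\in\R^{2s\times s},
\end{gather*}
and let $x$ be the first column of $Q_{t+1}$.

\begin{lemma}\label{lem:gain}
There are absolute constants $\gamma,h_0>0$ such that the following holds if $h\le h_0$ and $r\ge h^{-4}$. Let $\Pi_1,\dots,\Pi_t$ be fixed orthogonal projectors on $\R^{2s}$ with $\|\Pi_j-Q_jQ_j^\top\|_2\le h^7$. Let $Y_1,\dots,Y_t$ be a left TT DRM for the mode sizes $(2s,1,\dots,1)$, and let $\omega_1,\dots,\omega_t\in\R^\ell$ be uniform unit vectors, independent of each other and of the DRM. Put $x_{t+1}=x$, and let $x_j$ be the projection of $x_{j+1}$ onto $\range\Pi_j$ that is orthogonal for $\hat S_j=Y_j(I-\omega_j\omega_j^\top)Y_j^\top$. Then there is an event $\mc G$ such that $\zeta=\mathbf 1_{\mc G}\|x_1\|^2$ satisfies
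\[
 \zeta\le1+Ch,\qquad\E\zeta\ge1+\gamma h/16 .
\]
\end{lemma}
\begin{proof}
We assume $2h\le\gamma\le1$; the implied constants below do not depend on $\gamma$. Note that $tr/\ell\le2h^2$ and $th\theta\le2\gamma$. Define $H_j$ and $M_{ij}$ by~\eqref{eq:H}. Let $\mc G$ be the event that, for all $j\le t$,
\[
 \|S_j-I\|_2\le Ch,\qquad\|H_j\|_2\le Ch,\qquad\|S_j-\hat S_j\|_2=\|Y_j\omega_j\|^2\le Ch^5 .
\]
Given the earlier cores, $Y_j\omega_j$ is Gaussian with covariance $S_{j-1}/\ell$. Together with Lemma~\ref{lem:embed}, this gives $\PP(\mc G^c)\le3te^{-r}\le h^4$ for small $h$.

\emph{Step 1: expansion on $\mc G$.} Put $\Pi_{t+1}=Q_{t+1}Q_{t+1}^\top$, $x_j^0=\Pi_j\cdots\Pi_{t+1}x$ and $z_j=(I-\Pi_j)x_{j+1}^0$. We have $\|(I-\Pi_j)\Pi_{j+1}\|_2\le2\theta$ and
\[
 x_j=\Pi_jx_{j+1}+g_j,\qquad g_j=(\Pi_j\hat S_j\Pi_j)^\dagger(\hat S_j-I)(I-\Pi_j)x_{j+1}.
\]
So $\|g_j\|\le Ch\theta\|x_{j+1}\|$. It follows in turn that
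\[
 x_j=O(1),\qquad x_{j+1}-x_j=O(\theta),\qquad x_j-x_j^0=O(\gamma),\qquad g_j=\Pi_j(S_j-I)z_j+O(\gamma h\theta).
\]
The last estimate uses that $x_{j+1}-x_{j+1}^0\in\range\Pi_{j+1}$. Pythagoras for $\hat S_j$ gives $|x_j|_j^2=|x_{j+1}|_j^2+O(\theta^2+h^5)$, and hence
\[
 \|x_1\|^2=x^\top S_tx-\sum_{j\le t}x_j^\top\Delta_jx_j+O(\gamma^2h+h^2).
\]
Summation by parts, as in~\eqref{eq:parts}, gives
\[
 \sum_{j\le t}x_j^\top\Delta_jx_j=x^\top H_tx+\sum_{j\le t}\big(2x_j^\top H_jg_j-g_j^\top H_jg_j\big).
\]
Inserting the estimates for $x_j$ and $g_j$ costs $O(t\gamma h^2\theta)=O(\gamma^2h)$. Thus, on $\mc G$,
\begin{equation}\label{eq:ups}
 \|x_1\|^2=\Upsilon+O(\gamma^2h+h^2),\qquad\Upsilon=x^\top(S_t-H_t)x-2\sum_{j\le t}(x_j^0)^\top H_j(S_j-I)z_j .
\end{equation}
This proves $\zeta\le1+Ch$. Lemma~\ref{lem:embed} gives $\|\Upsilon\|_{L^2}=O(1)$, so $\E\mathbf 1_{\mc G}\Upsilon=\E\Upsilon+O(h^2)$.

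\emph{Step 2: the mean of $\Upsilon$.} Given the earlier cores, $S_i$ is the sample covariance of $\ell$ Gaussian vectors with covariance $S_{i-1}$. For a fixed contraction $M$ and $i\le j$, the martingale property and the Gaussian fourth moment formula therefore give
\[
 \E[\Delta_iM(S_j-I)]=\E[\Delta_iM\Delta_i]=\frac1\ell\,\E\big[S_{i-1}M^\top S_{i-1}+\tr(MS_{i-1})S_{i-1}\big]=\frac{\tr M}\ell I+O(h^6)
\]
in the spectral norm. Since $(x_j^0)^\top H_j=\sum_{i\le j}(x_i^0)^\top\Delta_iM_{ij}$, we obtain
\[
 \E\Upsilon=1-\frac2\ell\sum_{i\le j\le t}\tr(M_{ij})\,\langle x_i^0,z_j\rangle+O(h^2).
\]
If $\Pi_j=Q_jQ_j^\top$ for all $j$, a computation in each plane, with $\cos^t\theta=1-O(h)$, shows that
\[
 \tr M_{ij}=r\big[\cos((j-i)\theta')+O(h)\big],\qquad\langle x_i^0,z_j\rangle=-\theta\big[\sin((j-i)\theta)+O(h)\big].
\]
For general $\Pi_j$, all products of projectors change by $O(th^7)=O(h\theta)$, so both formulas remain valid. Hence
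\[
 \E\Upsilon=1+h^5\theta\sum_{i\le j\le t}\Big[\sin\frac{j-i}t+\sin\big((j-i)(\theta+\theta')\big)\Big]+O(h^2).
\]
The first sines sum to at least $\sin(1)(t^2-1)/6\ge t^2/8$, and the second ones sum to $O(t/\theta)$. Therefore $\E\zeta\ge1+\gamma h/8-C(\gamma^2h+h^2)$. Choose first $\gamma$ and then $h_0$ small.
\end{proof}

One window of length $h^{-3}$ thus gains a factor $1+ch$. Chaining $1/h$ windows gains a constant factor in $h^{-4}=(\ell/r)^{4/5}$ modes.

\begin{theorem}\label{thm:left}
For every $K$ there is $c_K>0$ such that $\Lambda\ge K$ for every $k$ whenever
\[
 r\ge d\qquad\text{and}\qquad\frac1{c_K}\le\frac\ell r\le c_K\Big(\frac d{\log r}\Big)^{5/4}.
\]
\end{theorem}
\begin{proof}
Let $\kappa\ge1$ be a constant depending on $K$, to be chosen at the end. Put $q=\lceil\kappa/h\rceil$, $D=qt$, $m=D+1$ and $\beta=1/100$. For small $c_K$, the number $h$ is as small as we wish in terms of $\kappa$. Also $h^{-4}\le c_K^{4/5}d/\log r$ and $m\le C\kappa h^{-4}$, so Lemmas~\ref{lem:steer} and~\ref{lem:gain} apply. With $v=x\otimes e_0^{\otimes(t-1)}$ and $J=[e_1,\dots,e_s]$, choose
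\[
 U_{(b-1)t+j}=v^{\otimes(b-1)}\otimes Q_j\otimes e_0^{\otimes(j-1)},\qquad U_m=\frac{v^{\otimes q}+e_*^{\otimes D}}{\sqrt2}\otimes J,\qquad U=e_*^{\otimes D}\otimes J,
\]
where $1\le b\le q$ and $1\le j\le t$. Fix a right DRM in the event of Lemma~\ref{lem:steer}, which has probability at least $1/2$.

\emph{Step 1: the subspaces.} As $\sigma\to\infty$, we have $\sigma^{-1}\mc T^{\le\mu}X_\mu a_\mu\to\|a_\mu\|^2e_*^{\otimes\mu}$. Consider
\[
 V_\mu^\infty=\spn(e_*^{\otimes\mu})+\range(U_\mu+E_\mu+K_\mu).
\]
For $\mu=(b-1)t+j\le D$, Lemma~\ref{lem:steer}(i) shows that
\begin{equation}\label{eq:Vinf}
 V_\mu^\infty=\spn(e_*^{\otimes\mu})\oplus\big(v^{\otimes(b-1)}\otimes\range\Pi_{b,j}\otimes e_0^{\otimes(j-1)}\big),
\end{equation}
where $\Pi_{b,j}$ is an orthogonal projector on $\R^{2s}$ with $\|\Pi_{b,j}-Q_jQ_j^\top\|_2\le2r^{-2}\le h^7$. For $\mu=m$ we have $E_m=0$ and $\range K_m\subset\range U$. In all cases $V_\mu^\infty$ has dimension $r$. Hence $V_\mu\to V_\mu^\infty$, and $P_\mu$ converges almost surely to the corresponding projector. By Fatou's lemma we may use these limits in~\eqref{eq:test}, and we denote them again by $P_\mu$.

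\emph{Step 2: the projector $P_m$.} We can write $P_m\mc N=v^{\otimes q}\otimes\mc Z+e_*^{\otimes D}\otimes\mc Z'$. With $U_mU_m^\top$ in place of $P_m$, we would have $\|\mc Z\|=\sqrt s/2$. Let $\Pi$ be the orthogonal projector onto $V_m^\infty$. Lemma~\ref{lem:steer}(ii) gives $\|(\Pi-U_mU_m^\top)\mc N\|\le\sqrt{0.03\,r}$. Since $mr/\ell=O(\kappa h)$, Lemma~\ref{lem:embed} gives
\[
 \|(P_m-\Pi)\mc N\|=\|(\Pi S_m\Pi)^\dagger(S_m-I)(I-\Pi)\mc N\|\le C\sqrt{\kappa hs}
\]
with probability at least $1-2e^{-r}$. On this event $\|\mc Z\|\ge\sqrt s/4$.

\emph{Step 3: the remaining projectors.} A tensor of the form $e_*^{\otimes\mu}\otimes\mc Z''$ is fixed by $P_\mu,\dots,P_1$. Such terms, like $\mc N$ itself, disappear when we restrict to first indices different from $*$, so we may discard them.

Let $\mu=(b-1)t+j$ and apply $P_\mu$ to $v^{\otimes(b-1)}\otimes y\otimes e_0^{\otimes(j-1)}$, where $y\in\R^{2s}$. This is a least-squares problem over~\eqref{eq:Vinf}. Eliminating the coefficient of $e_*^{\otimes\mu}$ projects out the direction $\omega_\mu$ of $Y_\mu^\top e_*^{\otimes\mu}$ from the sketch. On vectors of the given form, the left DRM acts, up to a scalar factor, as a TT DRM for the mode sizes $(2s,1,\dots,1)$. Its first core has the rows $\eta^\top B_{(b-1)t+1}[i]$, $1\le i\le2s$, where $\eta$ is the unit vector in the direction of $Y_{(b-1)t}^\top v^{\otimes(b-1)}$. Its other cores are the slices $B_\mu[0]$. The vector $\omega_\mu$ is the direction of $B_\mu[*]^\top\omega_{\mu-1}$, with $\omega_0=1$.

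Given $B_1,\dots,B_{\mu-1}$, the new core is Gaussian and $\omega_\mu$ is uniform. They are independent because they use different slices, and their laws do not depend on the conditioning. The $q$ windows therefore perform independent instances of the recursion in Lemma~\ref{lem:gain}, with outputs $x_1^{(1)},\dots,x_1^{(q)}$. Up to discarded terms,
\[
 P_1\cdots P_m\mc N=\bigotimes_{b=1}^q\big(x_1^{(b)}\otimes e_0^{\otimes(t-1)}\big)\otimes\mc Z .
\]
Thus $\|\mc N-P_1\cdots P_m\mc N\|^2\ge\|\mc Z\|^2\prod_b\zeta_b$, with independent $\zeta_b$ as in Lemma~\ref{lem:gain}. By~\eqref{eq:test} and Step~2,
\[
 \Lambda^2\ge\frac1{128}\Big[(1+\gamma h/16)^q-2e^{-r}(1+Ch)^q\Big]\ge\frac{e^{\gamma\kappa/32}-1}{128}
\]
once $h$ is small in terms of $\kappa$. Choose $\kappa$ so that the right-hand side is at least $K^2$.
\end{proof}

If $r\ge d$ is polynomial in $d$ and $\ell/r\asymp d^a$ with $0<a<5/4$, Theorem~\ref{thm:left} shows that $\Lambda\to\infty$ as $d\to\infty$. The exponent in Theorem~\ref{thm:main} is therefore optimal.

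\section{Conclusions}

We proved that STTA with TT DRMs is quasi-optimal with a constant that does not depend on the order of the tensor. Ranks $r\sim dk/\varepsilon^2$ and $\ell\sim d^{5/4}r/\varepsilon^2$ give the factor $2+\varepsilon$ in the mean-square sense, with no change to the algorithm. The constant $2$ and both powers of $d$ are optimal. A factor $(\log r)^{5/4}$ remains between our upper and lower bounds on the oversampling, and we have not optimized the absolute constants or the dependence on $\varepsilon$. The tensors in the lower bounds are built for the purpose, so they do not conflict with the good accuracy reported in~\cite{KVV} for much smaller sketches.

\end{document}
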